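# DoG on a Short Leash: The Price of Not Overshooting the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable parameter-free methods need assumptions on the problem only in a ball around the initial point. The radius of this ball is a constant multiple of the distance $d_0$ to the optimum, whereas a method that knows $d_0$ needs only radius $d_0$. We determine the cost of closing this gap. Consider convex problems with smoothness $\beta$, gradient jumps $M$ and noise $\sigma$ in the ball of radius $(1+\alpha)d_0$. Up to logarithmic factors, the number of queries needed to reach a small error $\varepsilon$ without knowing $d_0$ is
$$\sqrt{\frac{\beta d_0^2}{\alpha\,\varepsilon}}+\frac{(M^2+\sigma^2)\,d_0^2}{\alpha^{3/2}\,\varepsilon^2}.$$
The upper bound is attained by one method that does not know $d_0$, $\beta$ or $M$ and, with high probability, never queries outside the ball. The lower bounds hold for all randomized methods, even when $d_0$ is known within a factor of 3. Thus acceleration requires overshooting the optimum by a constant factor. Moreover, under local assumptions, an unknown distance alone has a polynomial price.

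## 1 Introduction

The distance $d_0$ from the initial point $x_0$ to the optimum plays two roles in convex optimization. It sets the step size, and it tells us where to search. A method that knows $d_0$ can project onto the ball of that radius, and then nothing outside the ball affects it.

Most work on parameter-free optimization concerns the first role, and shows that not knowing $d_0$ costs only logarithmic factors [2, 3]. Ivgi, Hinder and Carmon [1] also addressed the second. They introduced the Distance over Gradients (DoG) step size, and proved that its tamed variant T-DoG stays within distance $3d_0$ of $x_0$. Its rate therefore depends only on the gradients in that ball.

The gap between $d_0$ and $3d_0$ can dominate the guarantee. In Poisson regression the gradient bound grows exponentially with the radius, so tripling the radius cubes the bound. The noise may also be uncontrolled just past the optimum, or queries there may be unsafe. We therefore ask:

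> How far past the optimum must a parameter-free method go, and what does it cost to go less far?

We say that a method has *overshoot* $\alpha$ if all its queries lie within distance $(1+\alpha)d_0$ of $x_0$.

**Proposed algorithm.** Step sizes alone cannot bring the radius below $2d_0$ (Proposition 2). We add a leash: a penalty $\frac\lambda2\|x-x_0\|^2$ whose weight shrinks by a factor $1+\Theta(\sqrt\alpha)$ in each stage. Each stage runs an accelerated method whose scale is set, as in DoG, by the distance traveled so far. We call the result *Leashed DoG*.

### 1.1 Summary of results

**Query complexity.** The table gives the number of queries needed for a small error $\varepsilon$ with overshoot $\alpha$. The middle column is classical. The right column combines Theorems 1 and 2 and omits logarithmic terms.

| Problem class | $d_0$ known | $d_0$ unknown |
|---|---|---|
| $M$-Lipschitz | $M^2d_0^2/\varepsilon^2$ | $\alpha^{-3/2}\,M^2d_0^2/\varepsilon^2$ |
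| $\beta$-smooth | $\sqrt{\beta d_0^2/\varepsilon}$ | $\alpha^{-1/2}\sqrt{\beta d_0^2/\varepsilon}$ |
| Additional cost of noise $\sigma$ | $\sigma^2d_0^2/\varepsilon^2$ | $\alpha^{-3/2}\,\sigma^2d_0^2/\varepsilon^2$ |

For $\nu$-Hölder gradients the price is $\alpha^{-(3+\nu)/(2+6\nu)}$ (Corollary 1).

**Acceleration requires overshoot.** In the smooth case, the accelerated complexity is attainable only for $\alpha=\Omega(1)$. As $\alpha$ decreases to $\varepsilon/(\beta d_0^2)$, the complexity rises to $\beta d_0^2/\varepsilon$, which is that of gradient descent.

**Locality has a polynomial price.** The lower bounds also apply to methods that may query anywhere, provided the noise bound is promised only within radius $(1+\alpha)d_0$. A method that knows $d_0$ pays nothing in this setting, even for $\alpha=0$. Without that knowledge, no finite query budget suffices for Lipschitz problems at $\alpha=0$.

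## 2 Algorithm Derivation

This section is informal. Take $x_0=0$ and let $F_\lambda(x)=f(x)+\frac\lambda2\|x\|^2$. Since $f(x)\ge f(x_\star)$,
$$F_\lambda(x)\le \min F_\lambda+E\quad\Longrightarrow\quad \|x\|^2\le d_0^2+2E/\lambda. \tag{1}$$
Let $\bar r$ be the largest distance traveled. By (1), the overshoot is $O(\alpha)$ if *every query* minimizes $F_\lambda$ to accuracy $E\approx\alpha\lambda\bar r^2$.

A relative change $\gamma$ in $\lambda$ costs only about $\gamma^2\lambda\bar r^2$ in accuracy. We can therefore take $\gamma\approx\sqrt\alpha$, so halving $\lambda$ takes $\alpha^{-1/2}$ stages. Each stage searches a ball of radius $\rho\approx\sqrt\alpha\,\bar r$. This ball may extend well outside the allowed region, so we query only slowly moving averages, whose function values we control.

The optimality gap is about $\lambda\bar r d_0$. At gap $\varepsilon$, a stage is thus an ordinary problem with radius $\sqrt\alpha\,d_0$ and accuracy $\alpha\varepsilon$. Multiplying its classical complexity by $\alpha^{-1/2}$ gives the table. Section 4 shows that every method must solve this many such problems.

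## 3 Theoretical Analysis

### 3.1 Preliminaries

**Problem setting.** We translate so that $x_0=0\in\mathcal X\subseteq\mathbb R^m$.

**Assumption 1 (Convexity).** The set $\mathcal X$ is closed and convex. The function $f:\mathcal X\to\mathbb R$ is convex and continuous, and attains its minimum $f_\star$.

Let $x_\star$ be the minimizer of least norm, and assume $d_0=\|x_\star\|>0$. For $\alpha\in(0,1]$ define
$$\mathcal B_\alpha=\{x\in\mathcal X:\|x\|\le(1+\alpha)d_0\}.$$
A query at $x$ returns a freshly drawn vector $\mathcal G(x)$ with mean $\nabla f(x)\in\partial f(x)$.

**Assumption 2 (Local regularity).** There are a known function $\sigma(\cdot)$ and unknown $M,\beta\ge0$ such that, for all $x,y\in\mathcal B_\alpha$,
$$\|\mathcal G(x)-\nabla f(x)\|\le\sigma(x)\ \text{ a.s.},\qquad \|\nabla f(x)-\nabla f(y)\|\le M+\beta\|x-y\|.$$
Moreover, $\sigma_\star=\sup_{\mathcal B_\alpha}\sigma<\infty$.

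The pointwise bound $\|\mathcal G(x)\|\le\ell(x)$ of [1] is a special case, with $\sigma=2\ell$, $\beta=0$ and $M=2\max_{\mathcal B_\alpha}\ell$. We write $\log_+z=1+\log\max\{z,1\}$.

**Algorithm statement.** The inputs are $\alpha$, a failure probability $\delta\in(0,1)$, and a small initial movement $r_\epsilon\le d_0$. Set
$$\gamma=\frac{\sqrt\alpha}{7},\qquad c_0=0,\qquad \lambda_0=\frac{\|\mathcal G(0)\|+\sigma(0)}{\gamma r_\epsilon}.$$
Stage $k=0,1,\dots$ starts at the center $c_k$ and uses
$$\lambda_k=\frac{\lambda_0}{(1+\gamma)^k},\quad \bar r_k=\max\{r_\epsilon,\|c_0\|,\dots,\|c_k\|\},\quad \rho_k=2\gamma\bar r_k,\quad E_k=\frac{\lambda_k\rho_k^2}{2}.$$
Let $F_k=f+\frac{\lambda_k}2\|\cdot\|^2$, with minimizer $u_k$ over $\mathcal X$. Let $\mathcal Z_k=\{z\in\mathcal X:\|z-c_k\|\le\rho_k\}$. We drop the index $k$ within a stage.

The stage makes attempts $i=0,1,\dots$ until one succeeds. Attempt $i$ sets
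$$n=2^i\lceil1/\gamma\rceil,\qquad \theta_{k,i}=\log\frac{4(k+1)^2(i+1)^2}{\delta},\qquad w_0=z_0=c.$$
For $t=0,\dots,31n-1$, with $\tau_t=1/(n+t+1)$, it computes
$$
\begin{aligned}
y_t&=(1-\tau_t)w_t+\tau_tz_t, & g_t&=\mathcal G(y_t)+\lambda y_t,\\
z_{t+1}&=\mathrm{Proj}_{\mathcal Z}\big(z_t-g_t/(n\lambda)\big),\\
w_{t+1}&=(1-\tau_t)w_t+\tau_tz_{t+1}, & g_t'&=\mathcal G(w_{t+1})+\lambda w_{t+1},
\end{aligned}
$$
and the observable error
$$e_t=\langle g_t'-g_t,z_{t+1}-z_t\rangle-\tfrac{n\lambda}{2}\|z_{t+1}-z_t\|^2.$$
The attempt aborts as soon as either of the following happens:

- $\sum_{j\le t}e_j>nE$;
- it is about to query a point $x$ with $\sigma(x)>\bar\sigma:=\frac{\lambda\rho}{45}\sqrt{n/\theta_{k,i}}$.

Otherwise it succeeds, and $c_{k+1}=w_{31n}$. At any time, the output is the center $c_k$ with the smallest $\lambda_k\bar r_k$ so far.

When gradients have norm about $L$, a length $n\approx L^2/(\lambda\rho)^2$ suffices. The step size $1/(n\lambda)$ is then about $\gamma\bar r/(L\sqrt n)$, a distance over gradients.

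### 3.2 Progress within a stage

We first bound the error at every step of an attempt. Define
$$\zeta_t=\langle\nabla F(y_t)-g_t,\,z_t-u\rangle+\langle\nabla F(w_{t+1})-g'_t,\,z_{t+1}-z_t\rangle .$$

**Lemma 1 (Error bound).** If $u\in\mathcal Z$, then after $t$ steps of an attempt,
$$(n+t)\big(F(w_t)-F(u)\big)\le n\big(F(c)-F(u)\big)+nE+\sum_{j<t}(e_j+\zeta_j).$$

*Proof.* The subgradient inequalities at $w_{t+1}$ and at $y_t$ give
$$F(w_{t+1})\le F(y_t)+\tau_t\langle\nabla F(w_{t+1}),z_{t+1}-z_t\rangle,$$
$$F(y_t)\le(1-\tau_t)F(w_t)+\tau_tF(u)+\tau_t\langle\nabla F(y_t),z_t-u\rangle.$$
The two inner products sum to $\langle g_t,z_{t+1}-u\rangle+\langle g'_t-g_t,z_{t+1}-z_t\rangle+\zeta_t$. The projection satisfies
$$\langle g_t,z_{t+1}-u\rangle\le\tfrac{n\lambda}2\big(\|z_t-u\|^2-\|z_{t+1}-u\|^2-\|z_{t+1}-z_t\|^2\big).$$
Write $\Phi_t=F(w_t)-F(u)$. Combining these inequalities and dividing by $\tau_t$ yields
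$$(n+t+1)\Phi_{t+1}\le(n+t)\Phi_t+\tfrac{n\lambda}2\big(\|z_t-u\|^2-\|z_{t+1}-u\|^2\big)+e_t+\zeta_t.$$
Sum over the steps and use $\frac{n\lambda}{2}\|c-u\|^2\le nE$. ∎

**Lemma 2 (Noise bound).** With probability at least $1-\delta$, the following holds in every attempt with $u\in\mathcal Z$. If its first $t$ steps query only points of $\mathcal B_\alpha$, then $\sum_{j<t}\zeta_j\le nE$.

*Proof.* Condition on the history before the attempt, which determines $u$. Treat the two terms of each $\zeta_j$ as separate increments. Set the increments to zero once the attempt aborts or selects a query outside $\mathcal B_\alpha$.

Each increment pairs fresh oracle noise with a vector that is already determined. The increments are therefore martingale differences. There are at most $62n$ of them, each bounded by $2\rho\bar\sigma$. By the maximal Azuma–Hoeffding inequality, some partial sum exceeds $nE$ with probability at most
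$$\exp\Big(-\frac{(nE)^2}{2\cdot62n\,(2\rho\bar\sigma)^2}\Big)=\exp\Big(-\frac{2025}{1984}\,\theta_{k,i}\Big).$$
Finally, $\sum_{k,i}e^{-\theta_{k,i}}=\delta(\pi^2/6)^2/4<\delta$. ∎

The next lemma shows that loosening the leash has only a second-order effect.

**Lemma 3 (Warm start).** If $F_k(c_{k+1})-F_k(u_k)\le E_k/8$, then $F_{k+1}(c_{k+1})-F_{k+1}(u_{k+1})\le E_{k+1}$.

*Proof.* Use primes for stage $k+1$, and let $\Phi=F(c')-F(u)$. Fix $v\in\mathcal X$ and let $a=\|v-c'\|$. Strong convexity gives
$$\tfrac\lambda4a^2\le\tfrac\lambda2\|v-u\|^2+\tfrac\lambda2\|c'-u\|^2\le F(v)-F(u)+\Phi,$$
so $F(c')-F(v)\le2\Phi-\lambda a^2/4$. We also have $\lambda-\lambda'=\gamma\lambda'$ and $\|v\|^2-\|c'\|^2\le2\bar r'a+a^2$. Hence
$$F'(c')-F'(v)\le2\Phi+\gamma\lambda'\bar r'a-\frac{(1-\gamma)\lambda'}{4}a^2\le2\Phi+\frac{\gamma^2\lambda'\bar r'^2}{1-\gamma}.$$
Now $2\Phi\le E/4\le\frac{1+\gamma}{2}\gamma^2\lambda'\bar r'^2$. Since $\gamma\le1/7$, the total is at most $2\gamma^2\lambda'\bar r'^2=E'$. ∎

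### 3.3 Overshoot and convergence bounds

**Proposition 1.** Under Assumptions 1 and 2, on the event of Lemma 2, all queries lie in $\mathcal B_\alpha$ and every stage satisfies
$$F_k(c_k)-F_k(u_k)\le E_k. \tag{2}$$

*Proof.* Since $\|\nabla f(0)\|\le\gamma\lambda_0r_\epsilon$, we have $F_0(0)-F_0(u_0)\le\|\nabla f(0)\|^2/(2\lambda_0)\le E_0$.

Suppose that (2) holds at stage $k$ and that all earlier queries lie in $\mathcal B_\alpha$. Then $\bar r\le2d_0$, and strong convexity gives $u\in\mathcal Z$.

Consider an attempt that has completed $t\ge0$ steps without aborting or leaving $\mathcal B_\alpha$. Lemmas 1 and 2 and the first abort rule give
$$F(w_t)-F(u)\le\frac{4nE}{n+t}. \tag{3}$$
By (1), $\|w_t\|^2\le d_0^2+4\rho^2\le(1+64\gamma^2)d_0^2$. Hence $\|w_t\|\le(1+32\gamma^2)d_0$.

All points of the attempt lie in $\mathcal Z$. The next two queries, $y_t$ and $w_{t+1}$, are therefore within $2\rho/n\le8\gamma^2d_0$ of $w_t$. Since $40\gamma^2\le\alpha$, they lie in $\mathcal B_\alpha$, whether or not the attempt then aborts.

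By induction, all queries of the stage lie in $\mathcal B_\alpha$. When an attempt succeeds, (3) with $t=31n$ and Lemma 3 give (2) for the next stage. ∎

It remains to count the queries. For $\varepsilon>0$ define
$$\Lambda=\log_+\frac{(\|\nabla f(0)\|+\sigma_\star)\,d_0^2}{\sqrt\alpha\,r_\epsilon\,\varepsilon},\qquad \theta=\log_+\frac{\Lambda}{\alpha\delta}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold and let $r_\epsilon\le d_0$. With probability at least $1-\delta$, Leashed DoG queries only points of $\mathcal B_\alpha$ and, for every $\varepsilon>0$, its output has optimality gap at most $\varepsilon$ after
$$O\left(\sqrt{\frac{\beta d_0^2}{\alpha\varepsilon}}+\frac{(M^2+\theta\sigma_\star^2)\,d_0^2}{\alpha^{3/2}\varepsilon^2}\log_+\frac{d_0}{r_\epsilon}+\frac\Lambda\alpha\right)$$
queries.

*Proof.* We work on the event of Lemma 2, so Proposition 1 applies.

*Optimality gap.* Compare $u_k$ with $u_k+a(x_\star-u_k)$ in $F_k$ and let $a\downarrow0$. This gives $f(u_k)-f_\star\le\lambda_k\langle u_k,x_\star-u_k\rangle$. Using (2), $\|u_k\|\le(1+2\gamma)\bar r_k$ and $\bar r_k\le2d_0$, we get
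$$f(c_k)-f_\star\le F_k(u_k)+E_k-f_\star\le\lambda_k\|u_k\|d_0+E_k\le2\lambda_k\bar r_kd_0.$$
It thus suffices to reach the first stage $K$ with $2\lambda_K\bar r_Kd_0\le\varepsilon$. Every earlier stage has
$$\lambda_k\bar r_k>\frac{\varepsilon}{2d_0},\qquad\lambda_k>\frac{\varepsilon}{4d_0^2}. \tag{4}$$
In particular, there are $O(\Lambda/\gamma)$ earlier stages.

*Cost of a stage.* Let $M'=M+2\sigma_\star$. Since $w_{t+1}-y_t=\tau_t(z_{t+1}-z_t)$,
$$\|g_t'-g_t\|\le M'+\frac{\beta+\lambda}{n}\|z_{t+1}-z_t\|.$$
If $n\ge2\sqrt{1+\beta/\lambda}$, it follows that
$$e_t\le M'\|z_{t+1}-z_t\|-\frac{n\lambda}4\|z_{t+1}-z_t\|^2\le\frac{M'^2}{n\lambda}.$$
The attempt then succeeds provided that also
$$n\ge\frac{62M'^2}{(\lambda\rho)^2}\qquad\text{and}\qquad\frac{n}{\theta_{k,i}}\ge\frac{2025\,\sigma_\star^2}{(\lambda\rho)^2}.$$
The ratio $n/\theta_{k,i}$ is nondecreasing in $i$. By (4), $\sigma_\star^2/(\lambda\rho)^2=O(e^{2\Lambda})$. The last condition therefore first holds at some $i=O(\Lambda+\theta)$, where $\theta_{k,i}=O(\theta)$. Because $n$ doubles, stage $k<K$ costs
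$$O\left(\frac1\gamma+\sqrt{\frac\beta{\lambda_k}}+\frac{M^2+\theta\sigma_\star^2}{\gamma^2(\lambda_k\bar r_k)^2}\right).$$

*Summing over stages.* The first terms sum to $O(\Lambda/\gamma^2)$. By (4), the second terms form a geometric series with sum $O(\gamma^{-1}\sqrt{\beta d_0^2/\varepsilon})$.

For the third terms, (4) shows that only $O(\gamma^{-1}\log_+(d_0/r_\epsilon))$ stages have $\lambda_k\le\varepsilon/(d_0r_\epsilon)$. Each of these has $(\lambda_k\bar r_k)^{-2}\le4d_0^2/\varepsilon^2$. In the other stages we use $(\lambda_k\bar r_k)^{-2}\le(\lambda_kr_\epsilon)^{-2}$, a geometric series with sum $O(\gamma^{-1}d_0^2/\varepsilon^2)$. Substituting $\gamma=\sqrt\alpha/7$ completes the proof. ∎

**Step sizes alone are not enough.** No further taming of DoG can replace the leash. Appendix A proves the following.

**Proposition 2.** For every $a<2$ there is a Lipschitz convex function on $\mathbb R^2$, with a unique minimizer and an exact subgradient oracle, for which the following holds. Every sequence $x_{t+1}=x_t-\eta_t\nabla f(x_t)$ with $\eta_t\ge0$ and $\inf_tf(x_t)=f_\star$ has $\sup_t\|x_t-x_0\|\ge a\,d_0$.

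## 4 Lower Bounds

We build a function that decreases along a known axis, through about $\alpha^{-1/2}$ shells around the origin. Each shell hides a direction in which one can descend slightly faster. Until a method finds that direction, it cannot rule out that the minimizer lies there and that it has already gone too far. In this section the oracle may also return function values.

### 4.1 The hard instances

Fix $\alpha\le2^{-10}$ and an integer $N\ge1$. Set
$$J=\Big\lfloor\frac1{16\sqrt\alpha}\Big\rfloor,\qquad\Delta=\frac1{2J},\qquad s=\Delta\sqrt N,\qquad\omega=\frac{\Delta^2}{32N}.$$
Then $8\sqrt\alpha\le\Delta\le\min\{16\sqrt\alpha,1/4\}$.

The domain is $\mathbb R\times(\mathbb R^{m'})^{JN}$. Let $e$ be the unit vector of the first factor and let $\xi(x)=\langle e,x\rangle$. For $j\in[J]$ and $k\in[N]$, let $v_{jk}$ be an independent uniformly random unit vector in block $(j,k)$.

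For $a_j=\frac12+j\Delta\in(\frac12,1]$, define the decreasing affine functions
$$q_j(u)=\tfrac12(2-u)^2-\tfrac12(u-a_j)^2=(2-a_j)(1+a_j/2-u).$$
We use two types of instance:
$$\text{chain: }\ \psi_j(x)=\max_k\{-s\langle v_{jk},x\rangle-(k-1)\omega\},\qquad\text{average: }\ \psi_j(x)=-\frac sN\sum_k\langle v_{jk},x\rangle.$$
For either type, let
$$x^j=a_je+\frac{\Delta}{2\sqrt N}\sum_kv_{jk},\qquad b_j=q_j(a_j)-\frac{\Delta^2}2>0,$$
and define
$$h_0(x)=\max\Big\{0,\ \max_j\big[q_j(\xi(x))+\psi_j(x)\big]\Big\},$$
$$h_j(x)=\max\Big\{h_0(x),\ b_j+\tfrac{\Delta^2}{100}\|x-x^j\|+(\|x\|-1.05)_+\Big\}.$$

**Minimizers.** We have $\psi_j(x^j)=-\Delta^2/2$. For $i\ne j$ we have $\psi_i(x^j)=0$ and $q_i(a_j)\le b_j$. Hence $x^j$ is the unique minimizer of $h_j$, with value $b_j$.

The function $h_0$ vanishes at $\frac32e$. It is positive when $\|x\|\le\frac12$, because $q_J(\frac12)=1$ and $\psi_J(x)\ge-\Delta\|x\|-N\omega$. Every instance therefore has $d_0\in[\frac12,\frac32]$.

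**Smoothing.** Set
$$(L_0,\beta_0)=\big(2+s,\ 512(\Delta^{-2}+N^2)\big)\ \text{ for chains},\qquad(L_0,\beta_0)=(2,\ 512\Delta^{-2})\ \text{ for averages}.$$
Each $h_j$ is $L_0$-Lipschitz, and $L_0^2/\beta_0\le\Delta^2/64$. For chains we also have $s^2/\beta_0\le\omega/4$.

For $j=0,\dots,J$, let $f_j(x)=\min_p\{h_j(p)+\frac{\beta_0}2\|p-x\|^2\}$. We use the following standard properties of this Moreau envelope.

- It is convex, $L_0$-Lipschitz and $\beta_0$-smooth.
- It has the same minimizers and minimum value as $h_j$, and $f_j\ge h_j-L_0^2/(2\beta_0)$.
- The minimizing point $p$ satisfies $\nabla f_j(x)=\beta_0(x-p)\in\partial h_j(p)$.

In particular, $\nabla f_j(x)$ is a convex combination of subgradients of the pieces active at $p$.

**Oracles.** For chains the oracle is exact. For averages, let $\mu_i$ be the weight of the piece $q_i+\psi_i$ in this convex combination, chosen measurably. Draw $I=i$ with probability $\mu_i$, draw $K$ uniformly from $[N]$, and return
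$$\mathcal G(x)=\nabla f_j(x)+\frac sN\sum_{i,k}\mu_iv_{ik}-s\,v_{IK}.$$
With the remaining probability $1-\sum_i\mu_i$, omit the last term. This oracle is unbiased and has noise at most $2s$.

### 4.2 Hiding the minimizer

Call $x$ *$j$-blind* if $\|x\|>2$ or $h_0(x)\ge q_j(\|x\|)-\Delta^2/32$. Such a point does essentially no better in shell $j$ than the point on the axis with the same norm.

**Lemma 4.** Let $x$ be $j$-blind.

1. If $\|x\|\le(1+\alpha)\|x^j\|$, the oracles of $f_0$ and $f_j$ agree at $x$.
2. The optimality gap of $x$ exceeds $1/20$ for $f_0$ or for $f_j$.

*Proof.* For the first claim, $\|x^j\|\le a_j+\Delta^2/(8a_j)$ and $\|x\|\le1.01$. The slope of $q_j$ has magnitude at most $\min\{3/2,3a_j\}$, and $\alpha\le\Delta^2/64$. Therefore
$$q_j(\|x\|)\ge q_j(a_j)-\tfrac38\Delta^2-2\alpha\ge b_j+\tfrac3{32}\Delta^2,$$
and blindness gives $h_0(x)\ge b_j+\Delta^2/16$.

Within distance $2L_0/\beta_0$ of $x$, we thus have $h_0\ge b_j+\Delta^2/32$, and norms are below $1.05$. In this neighborhood the extra piece of $h_j$ is at most $b_j+2.1\Delta^2/100$, so it is strictly inactive. Both proximal points lie within $L_0/\beta_0$ of $x$. They therefore coincide, and so do the values, gradients and weights.

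For the second claim, if $\|x\|\ge1.15$ then $h_j(x)-b_j\ge0.1$. Otherwise $h_0(x)\ge q_j(1.15)-\Delta^2/32\ge0.1-\Delta^2/32$. Smoothing lowers either value by at most $\Delta^2/128$. ∎

Let $\mathcal O_0$ be the oracle of $f_0$, modified to return zero when $\|x\|>2$.

**Lemma 5.** Let $m'$ be a sufficiently large polynomial in $N$ and $1/\alpha$. Run any randomized method on $\mathcal O_0$ for $T\le JN/2000$ queries, and draw $j\in[J]$ uniformly and independently. With probability at least $0.89$, all queries and the output are $j$-blind.

*Proof.* Count the output as query $T+1$, and disregard queries with $\|x\|>2$. At each query $x$, give the method all inner products $\langle v_{ik},x\rangle$. Together with $\xi(x)$, these determine $f_0(x)$ and the weights of all pieces. Also *reveal* each $v_{ik}$ that has a nonzero coefficient in the oracle's answer. This information determines the answer.

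*Unrevealed vectors are nearly orthogonal to the queries.* Fix $v=v_{ik}$ and condition on all other randomness. Until $v$ is revealed, the run depends on $v$ only through its inner products with past queries. Let $S$ be the span of the components of those queries in the block of $v$.

Given these inner products, the component of $v$ orthogonal to $S$ is rotationally symmetric. Each query therefore increases $\mathbb E\|\mathrm{Proj}_Sv\|^2$ by at most $1/(m'-T)$. For large enough $m'$, Markov's inequality and a union bound show that, with probability at least $0.99$,
$$s\,|\langle v_{ik},x\rangle|\le\omega/4 \tag{5}$$
for every query $x$ and every $v_{ik}$ not revealed before it. Assume (5) from now on.

*Each query reveals at most two new vectors.* For averages this is immediate. For chains, let $\mu_{ik}$ be the weight of piece $(i,k)$. The proximal point satisfies $\langle v_{ik},p\rangle=\langle v_{ik},x\rangle+s\mu_{ik}/\beta_0$. The value at $p$ of an unrevealed piece therefore lies in
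$$q_i(\xi(p))-(k-1)\omega+[-\omega/2,\ \omega/4].$$
Active pieces have equal values, so each shell has at most one active unrevealed piece.

Suppose three shells $i_1<i_2<i_3$ each had one. Their values $q_i(\xi(p))$ would be within $N\omega=\Delta^2/32$ of each other. But $q_i(\xi(p))$ equals a constant minus $\frac12(\xi(p)-a_i)^2$. Its value at $i_2$ thus exceeds the smaller of the other two by at least $\Delta^2/2$, a contradiction.

*A random shell stays hidden.* At most $2T$ vectors are revealed. By Markov's inequality, with probability at least $0.9$ at most $N/100$ of them belong to shell $j$. Assume this, and let $x$ be any query.

For chains, an unrevealed piece of shell $j$ and (5) give
$$h_0(x)\ge q_j(\xi(x))-N\omega\ge q_j(\|x\|)-\Delta^2/32.$$

For averages, let $\bar v$ be $s/N$ times the sum of the revealed vectors of shell $j$. Then $\bar v\perp e$ and $\|\bar v\|\le\Delta/10$. By (5), $\psi_j(x)\ge-\langle\bar v,x\rangle-\omega/4$. By Cauchy–Schwarz,
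$$h_0(x)\ge q_j(0)-\|x\|\sqrt{(2-a_j)^2+\Delta^2/100}-\frac\omega4\ge q_j(\|x\|)-\frac{\Delta^2}{100}-\frac{\Delta^2}{128}.$$
In both cases $x$ is $j$-blind. ∎

### 4.3 The price of not overshooting

**Theorem 2.** There is a universal $c>0$ such that the following holds for $0<\alpha\le2^{-10}$ and $D,\varepsilon>0$. Fix one of these classes of unconstrained convex problems and a corresponding budget $T$.

| | Class | Accuracy | Budget |
|---|---|---|---|
| (a) | $M$-Lipschitz, exact oracle | $\varepsilon\le cMD$ | $T\le c\,M^2D^2/(\alpha^{3/2}\varepsilon^2)$ |
| (b) | $\beta$-smooth, exact oracle | $\varepsilon\le c\alpha\beta D^2$ | $T\le c\sqrt{\beta D^2/(\alpha\varepsilon)}$ |
| (c) | $\beta$-smooth, noise at most $\sigma$ | $\varepsilon\le c\min\{\alpha\beta D^2,\sigma D\}$ | $T\le c\,\sigma^2D^2/(\alpha^{3/2}\varepsilon^2)$ |

In sufficiently high dimension, every randomized method making $T$ queries has an instance in the class with $d_0\in[D/3,D]$ such that:

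1. With probability at least $1/3$, the method queries outside $\mathcal B_\alpha$ or returns a point with optimality gap above $\varepsilon$.
2. There is an oracle that is unbiased everywhere and unchanged on $\mathcal B_\alpha$, on which the method returns a point with optimality gap above $\varepsilon$ with probability at least $1/3$.

*Proof.* We first treat the normalized instances, with $T\le JN/2000$. For $j\ge1$, let $\mathcal O_j$ be the oracle of $f_j$ on its ball $\mathcal B_\alpha$, and let it equal $\mathcal O_0$ elsewhere.

Couple the runs on $\mathcal O_0$ and $\mathcal O_j$. By Lemmas 4 and 5, with probability at least $0.89$ they coincide and their output has gap above $1/20$ for $f_0$ or for $f_j$. By averaging, there are fixed vectors $v_{ik}$ and an index $j\in\{0,\dots,J\}$ for which the run on $\mathcal O_j$ fails on $f_j$ with probability at least $0.44$.

Next we make $\mathcal O_j$ unbiased. Outside $\mathcal B_\alpha$, let $A$ be its answer. With probability $\pi=1/(10T+10)$, add $(\nabla f_j(x)-\mathbb EA)/\pi$ to $A$, and treat function values in the same way. This changes the run with probability at most $0.1$, which proves claim 2.

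Claim 1 follows because the runs on the original and modified oracles agree until the first query outside $\mathcal B_\alpha$.

Finally, replace $f_j(x)$ by $20\varepsilon f_j(3x/(2D))$. Then $d_0\in[D/3,D]$, and the gap threshold becomes $\varepsilon$. The rescaled instances have the following parameters:
$$\text{chain: Lipschitz constant }O\Big(\frac\varepsilon D\big(1+\sqrt{\alpha N}\big)\Big),\quad\text{smoothness }O\Big(\frac{\varepsilon}{D^2}\Big(\frac1\alpha+N^2\Big)\Big); \tag{6}$$
$$\text{average: noise }O\Big(\frac\varepsilon D\sqrt{\alpha N}\Big),\quad\text{smoothness }O\Big(\frac{\varepsilon}{\alpha D^2}\Big).$$
The budget $JN/2000$ is $\Omega(N/\sqrt\alpha)$. With small enough constants, use chains with $N\asymp M^2D^2/(\alpha\varepsilon^2)$ for (a), chains with $N\asymp\sqrt{\beta D^2/\varepsilon}$ for (b), and averages with $N\asymp\sigma^2D^2/(\alpha\varepsilon^2)$ for (c). ∎

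On these instances we may run Leashed DoG with $r_\epsilon=D/3$. Theorems 1 and 2 then match up to constants, apart from the factor $\theta$ on the noise term and the additive term $\Lambda/\alpha$.

A method with overshoot $\alpha$ also has every larger overshoot. Case (b) therefore shows that overshoot $O(\varepsilon/(\beta D^2))$ forces $\Omega(\beta D^2/\varepsilon)$ queries.

The same instances cover all intermediate degrees of smoothness.

**Corollary 1.** Let $\nu\in[0,1]$ and $\alpha\le2^{-10}$. Consider convex problems with an exact oracle, $d_0\in[D/3,D]$ and $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu$. For sufficiently small $\varepsilon$, the complexity of reaching gap $\varepsilon$ with overshoot $\alpha$ is
$$\Theta\left(\alpha^{-\frac{3+\nu}{2+6\nu}}\Big(\frac{HD^{1+\nu}}{\varepsilon}\Big)^{\frac2{1+3\nu}}\right),$$
up to an additive $O(\Lambda/\alpha)$ in the upper bound.

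*Proof.* Define $N$ by $H=\varepsilon\,\alpha^{(1-\nu)/2}N^{(1+3\nu)/2}/D^{1+\nu}$, so that the displayed quantity is $N/\sqrt\alpha$. Put $M=\varepsilon\sqrt{\alpha N}/D$ and $\beta=\varepsilon N^2/D^2$. Then $H=M^{1-\nu}\beta^\nu$, and for all $t>0$,
$$\min\{M,\beta t\}\le Ht^\nu\le M+\beta t.$$
The right inequality and Theorem 1 give the upper bound. When $N$ exceeds a large constant times $1/\alpha$, the left inequality and (6) show that the class contains chains of length $\Omega(N)$. This gives the lower bound. ∎

## 5 Related Work

The closest work is that of Ivgi, Hinder and Carmon [1], from which we take the distance statistic $\bar r$ and the use of stability to localize assumptions. Kreisler et al. [4] obtain accelerated rates, up to logarithmic factors, with iterates within a constant multiple of $d_0$. They also use pointwise noise bounds. Later work weakens the prior knowledge that parameter-free methods need, or sharpens their rates [7–9]. We are not aware of an earlier analysis of the query complexity as the radius approaches $d_0$.

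Carmon and Hinder [3] show that, under a global gradient bound, an unknown distance costs only logarithmic factors. They obtain polynomial lower bounds when the gradient bound is also unknown, as do Attia and Koren [5] and Khaled and Jin [6]. Our step that restores unbiasedness uses their idea of hiding a large gradient in a rare event. In Theorem 2 the local bounds are known, $d_0$ is known within a factor of 3, and claim 1 in cases (a) and (b) involves no noise.

Vanishing regularization toward the initial point is classical [10]. Regularization paths are known to admit accuracy $\alpha$ with $O(\alpha^{-1/2})$ grid points [11–13], and Lemma 3 is a form of this fact. Our setting additionally requires control of every intermediate query. It also requires a lower bound for methods that need not follow the path.

Our inner loop adapts the accelerated method of Lan [14], with ideas from universal methods [15, 16] and anytime averaging [17]. Each shell of the lower bound contains a construction of Nemirovski and Yudin [18], smoothed as in [19] and randomized as in [20].

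The smooth lower bound does not extend to quadratics, where conjugate gradient iterates have increasing norm [21]. In one dimension, monotone bandits [22] impose a related restriction on exploration.

## 6 Limitations and Outlook

Our results determine the polynomial cost of overshoot $\alpha$, but several questions remain. We have not settled the factors $\theta$ and $\log_+(d_0/r_\epsilon)$. We give no upper bound for smooth problems at exactly $\alpha=0$. The lower bounds use polynomially large dimension, and the price in fixed dimension may be smaller.

Claim 2 of Theorem 2 relies on having no valid noise bound outside the ball. It does not apply when a pointwise bound is known everywhere, although claim 1 still does.

Finally, Leashed DoG is a theoretical method. Unlike that of T-DoG, its guarantee uses noise bounds rather than observed gradient norms, and we have not tested it empirically. It would be useful to know whether a single-loop combination of DoG and weight decay attains the same tradeoff.

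## A Proof of Proposition 2

Use polar coordinates $(r,\phi)$ centered at $x_\star$, and place $x_0$ at $r=1$, $\phi=0$. For $A>0$, consider $re^{-A\phi}$ on the half-plane $\phi\in[0,\pi]$. Its gradient $e^{-A\phi}(e_r-Ae_\phi)$ is bounded. Its Hessian $(1+A^2)r^{-1}e^{-A\phi}e_\phi e_\phi^\top$ is positive semidefinite.

Let $f$ be the supremum of the tangent planes of this function and of the cone $e^{-A\pi}r$. Then $f$ is convex and Lipschitz on $\mathbb R^2$, its unique minimizer is $x_\star$, and it equals $re^{-A\phi}$ on the half-plane. There, the oracle returns the gradient above.

A step from a point with $\phi\in[0,\pi)$ follows a ray in direction $Ae_\phi-e_r$. Along this ray $\phi$ increases, and $d\log r/d\phi$ starts at $-1/A$ and increases. The polygonal path of the iterates therefore satisfies $r\ge e^{-\phi/A}$ until it reaches $\phi=\pi$.

If the path never reaches $\phi=\pi$, then $f(x_t)\ge e^{-\pi/A-A\pi}>f_\star$ for all $t$, contrary to the assumption. So it passes through a point at distance at least $1+e^{-\pi/A}$ from $x_0$. By convexity of the norm, an endpoint of that segment is at least as far from $x_0$. Taking $A$ large proves the claim. ∎
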